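\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\U}{\mathcal{U}}

\begin{document}
\title{Equilibrium customer behavior in a queue with alternating
information: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} Dimitrakopoulos, Economou and Leonardos studied
strategic joining and reneging in an M/M/1 queue whose length is shown and
concealed during alternating exponential periods. Their main theorem states
that there is exactly one symmetric equilibrium, given by two thresholds and a
joining probability. It assumes that joining an empty system is profitable,
that the refund does not exceed the entrance fee, and that informed customers
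join or stay when indifferent. We give a shorter proof under the same
assumptions. Charging the waiting cost per service completion reduces the cost
of an uninformed customer to the minimum of two terms. A minimum principle for
tail probabilities then gives both the strict monotonicity and the continuity
of her expected benefit. The proof evaluates neither this benefit nor the
steady-state distribution. Two appendices supply arguments that the original
proof omits, for forbidden reneging and for reneging while the queue is
concealed.

\medskip
\noindent\textbf{Keywords:} Queueing games; Equilibrium strategies; Alternating
information; Minimum principle

\section{Introduction}

The behavior of strategic customers in a queue depends on what they can see.
For the M/M/1 queue with linear waiting costs, Naor \cite{Naor} showed that
customers who see the queue follow a threshold rule. Edelson and Hildebrand
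\cite{EH} showed that customers who do not see it join with a uniquely
determined probability. Hassin and Haviv \cite{HH} give an account of the
theory that grew out of these two models, and Economou \cite{Ec} surveys the
role of information in it.

Dimitrakopoulos, Economou and Leonardos \cite{DEL} introduced a queue that
passes back and forth between the two regimes. A customer who enters while the
queue is concealed learns her position when it is shown again, and she may then
leave. Their main result \cite[Theorem 4.1]{DEL} establishes and characterizes
the unique equilibrium of this game. In the present paper, we give a simpler
proof of that result, under its original assumptions, which are recalled in
Section \ref{model}.

\subsection{Motivation, objectives and contribution}

The theorem rests on one fact. The expected net benefit $\U(q)$ of joining the
concealed queue is continuous and strictly decreasing in the probability $q$
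with which the other customers join it.

In \cite{DEL}, the benefit for a given queue length is first computed in closed
form. This requires a double conditioning, three cases, order statistics, and
the evaluation of integrals and series. The monotonicity of the resulting
formula is checked on each of its two branches and at their junction. A
coupling of two systems then shows that the queue length is stochastically
increasing in $q$. Strictness of this comparison and continuity in $q$ are used
without a separate argument.

We replace these steps by two observations. First, a customer's expected cost
does not change if she pays $C/\mu$ for each service completion during her
stay, instead of $C$ per time unit. With this accounting, her cost on every
sample path is the smaller of the cost of being served and the cost of
reneging (Theorem \ref{benefit}). There is nothing to compute, and monotonicity
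in the queue length is evident. Second, each steady-state tail probability is a
weighted average of its neighbors. Hence a minimum principle applies, and this
one principle yields monotonicity, strictness and continuity in $q$
(Proposition \ref{tails}).

Sections \ref{model}--\ref{equilibrium} replace the whole of the original
argument. The statement in \cite{DEL} also covers two points that its proof
does not work out. The model allows reneging to be forbidden, in which case the
queue may be unstable, whereas the analysis uses a finite reneging threshold.
Moreover, the claim that nobody reneges while the queue is concealed is
attributed to the exponential distributions, although a waiting customer does
learn from not having been served. We prove both points in the appendices,
again by the minimum principle. A reader who grants them needs neither
appendix.

\subsection{Literature review}

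The model, the two thresholds and the statement of the theorem are due to
\cite{DEL}, which contains the only earlier proof known to us. Its closest
predecessors are the model with delayed observations of Burnetas, Economou and
Vasiliadis \cite{BEV} and the model with informed and uninformed customers of
Hu, Li and Wang \cite{HLW}. The last step of our proof, from a decreasing
benefit to a unique equilibrium, is the classical argument of \cite{EH,HH} and
is the same as in \cite{DEL}.

Among later works, Ravner and Snitkovsky \cite{RS} give sufficient conditions
for the existence of equilibria in general regenerative queueing games.
Avrachenkov and Yechiali \cite{AY} study joining strategies, without reneging,
when a two-phase environment governs the arrival and service rates.

Our tools are classical. The change of accounting is Wald's identity. The
passage to tail probabilities comes from the theory of monotone Markov chains,
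see Keilson and Kester \cite{KK}, and their averaging property is a form of the
duality of Siegmund \cite{Si}. The conclusion of Appendix \ref{patience}, that
an uninformed customer leaves at once or not at all, has a precedent in the
work of Mandelbaum and Shimkin \cite{MS} on permanently invisible queues. Che
and Tercieux \cite{CT} also show that first-come-first-served service sustains
the incentive of uninformed customers to wait. We do not use the results of
these four papers.

\medskip
Section \ref{model} describes the game. Section \ref{net} expresses the
customer benefit through tail probabilities, and Section \ref{equilibrium}
proves the theorem. Section \ref{summary} concludes. Forbidden reneging is
treated in Appendix \ref{forbidden}, and reneging during unobservable periods
in Appendix \ref{patience}.

\section{Model and strategies}\label{model}

Customers arrive at a first-come-first-served M/M/1 queue at rate $\lambda>0$.
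Service is generated by a Poisson process of \emph{completions} with rate
$\mu>0$, each of which removes the customer in position $1$, if there is one.
Independently, the system switches between unobservable periods (mode $0$) and
observable periods (mode $1$), which end at rates $\theta>0$ and $\zeta>0$,
respectively. In mode $1$, all present and arriving customers see their
positions. A customer who arrives in mode $0$ knows the mode, but sees nothing
else until she is served or the period ends. Until then we call her
\emph{blind}.

Customers are risk neutral, and balking is worth $0$. A customer who joins pays
an entrance fee $f_e$ and a cost $C>0$ per time unit in the system. If she is
served, she receives $R$ and pays a service fee $f_s$. If she reneges, she
receives $r$, where $r=-\infty$ means that reneging is forbidden. As in
\cite{DEL}, we assume that
\begin{equation}\label{assume}
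R>f_e+f_s+\frac{C}{\mu}\qquad\text{and}\qquad -\infty\le r\le f_e .
\end{equation}
An \emph{equilibrium} is a strategy that is a best response to itself in steady
state. We keep the conventions of \cite{DEL} for ties: a customer who has seen
her position joins or stays when indifferent, and entering and leaving at the
same instant counts as balking. Without a rule for ties, uniqueness fails
already in Naor's model.

We measure all payoffs in units of $C/\mu$ and set
\[
a=\frac{\mu(R-r-f_s)}{C},\qquad b=\frac{\mu(R-f_e-f_s)}{C},\qquad
n_s=\lfloor a\rfloor,\qquad n_e=\lfloor b\rfloor .
\]
Then \eqref{assume} says that $1<b\le a$. Let $M$ be the number of completions
during a customer's stay, including her own. Her sojourn time $\tau$ is a
stopping time, so $E[M]=\mu E[\tau]$ by Wald's identity. We may therefore take
her net benefit to be
\begin{equation}\label{account}
b-M\quad\text{if she is served},\qquad\qquad
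b-a-M\quad\text{if she reneges}.
\end{equation}
In words, she receives $b$, pays $1$ per completion, and pays $a$ for reneging.

This determines the behavior of informed customers. Once a customer has seen a
position $k\le n_s$, staying to the end costs her at most $k\le a$ further
units, so she never reneges. A customer who sees a position $k>n_s$ is behind
$n_s$ such customers. Being served would cost her at least $n_s+1>a$, and
postponing her departure only adds to the cost $a$, so she reneges at once.
Finally, an arrival who is offered a position $k\le n_s$ obtains $b-k$ by
joining. Hence arrivals in mode $1$ join exactly when $k\le n_e$.

Following \cite{DEL}, we call $(n_e,n_s,q)$-PES (\emph{potential equilibrium
strategy}) the strategy under which informed customers act as above, while
blind customers join with probability $q$ and do not renege as long as they are
blind. Appendix \ref{patience} confirms that allowing them to renege earlier
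neither removes nor creates an equilibrium. It remains to determine $q$. We
take $r$ finite, and treat $r=-\infty$ in Appendix \ref{forbidden}.

\section{Customer expected net benefit}\label{net}

Let all customers follow the $(n_e,n_s,q)$-PES, and tag a blind customer who
joins. Let $K$ be the number of completions from her arrival to the end of the
current period. It is independent of the queue that she finds, its law does not
depend on $q$, and $E[K]=\mu/\theta$.

\begin{thm}\label{benefit}
If the tagged customer finds $n$ customers in the system, her expected net
benefit is
\begin{equation}\label{min}
b-E\big[\min\{n+1,\;a+K\}\big].
\end{equation}
\end{thm}

\begin{proof}
If $n+1-K\le a$, then at the end of the period she has been served or is among
the first $n_s$ customers. Neither she nor anybody ahead of her reneges, so she
pays $n+1$. If $n+1-K>a$, she reneges at the end of the period and pays $a+K$.
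In each case she pays the smaller of the two amounts.
\end{proof}

The number of customers $N$ and the mode $I$ form a Markov chain on the states
$(n,0)$, $n\ge0$, and $(n,1)$, $0\le n\le n_s$. It moves from $(n,i)$ to
$(n-1,i)$ at rate $\mu$, and from $(n-1,i)$ to $(n,i)$ at rate
$\lambda_q(n,i)$, where
\[
\lambda_q(n,0)=\lambda q,\qquad \lambda_q(n,1)=\lambda\,\mathbf 1\{n\le n_e\}.
\]
It also moves from $(n,0)$ to $(\min\{n,n_s\},1)$ at rate $\sigma_0=\theta$,
and from $(n,1)$ to $(n,0)$ at rate $\sigma_1=\zeta$. From any state, the chain
reaches the finite set $\{I=1\}$ within mean time $1/\theta$, and $(0,0)$ is
accessible. So it has a unique steady-state distribution, which gives positive
mass to $(0,0)$.

Since Poisson arrivals see time averages, the number $N_q$ of customers found
by a blind arrival has the steady-state law of $N$ given $I=0$. Put
$F_q(n,i)=\Pr[N\ge n\mid I=i]$ for $n\ge0$ and $i=0,1$. Writing the minimum in
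\eqref{min} as the sum of its increments, we obtain the unconditional expected
net benefit
\begin{equation}\label{series}
\U(q)=b-1-\sum_{n\ge1}w_nF_q(n,0),\qquad
w_n=E\big[\min\{n+1,a+K\}-\min\{n,a+K\}\big].
\end{equation}
The weights $w_n$ are non-negative and do not depend on $q$. Their sum
$a-1+\mu/\theta$ is finite, and $w_1>0$ because $a>1$.

We have $F_q(0,i)=1$, and $F_q(n,1)=0$ for $n>n_s$. Call all other points
$(n,i)$ \emph{interior}. At an interior point, define
\begin{align*}
L_qF(n,i)={}&\lambda_q(n,i)\big[F(n-1,i)-F(n,i)\big]
+\mu\big[F(n+1,i)-F(n,i)\big]\\
&+\sigma_i\big[F(n,1-i)-F(n,i)\big].
\end{align*}
Equate the steady-state flows into and out of the set $\{N\ge n,\ I=i\}$,
divide by $\Pr[I=i]$, and use $\theta\Pr[I=0]=\zeta\Pr[I=1]$. The three terms
above are the net inflows due to arrivals, services and mode changes, so
\begin{equation}\label{harmonic}
L_qF_q=0\quad\text{at every interior point.}
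\end{equation}
Reneging contributes no term, since for $n\le n_s$ the conditions
$\min\{N,n_s\}\ge n$ and $N\ge n$ are equivalent. We will not need to solve
\eqref{harmonic}.

\section{Monotonicity properties and equilibrium behavior}\label{equilibrium}

We begin with the minimum principle.

\begin{lem}\label{principle}
Let $D$ be a real function with $D(n,i)\to0$ as $n\to\infty$, for $i=0,1$.
Suppose that every point either satisfies $D\ge0$, or is interior and satisfies
$L_qD\le0$. Then $D\ge0$ everywhere.
\end{lem}

\begin{proof}
Otherwise $D$ attains a negative minimum. Take a minimizer $(n,i)$ with $n$ as
large as possible. It is interior, the three brackets in $L_qD(n,i)$ are
non-negative, and the second is positive. Hence $L_qD(n,i)>0$, a contradiction.
\end{proof}

\begin{prop}\label{tails}
Every $F_q(n,i)$ is non-decreasing and continuous in $q\in[0,1]$, and
$F_q(1,0)$ is strictly increasing. Consequently, $\U$ is continuous and
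strictly decreasing.
\end{prop}

\begin{proof}
Let $q<q'$ and $D=F_{q'}-F_q$. Then $D$ vanishes off the interior and tends to
$0$. By \eqref{harmonic}, $L_qD=(L_q-L_{q'})F_{q'}$, that is,
\[
L_qD(n,0)=-\lambda(q'-q)\Pr[N_{q'}=n-1]\le0,\qquad L_qD(n,1)=0 .
\]
Lemma \ref{principle} gives $D\ge0$. If $D(1,0)$ were $0$, we would have
$L_qD(1,0)\ge0$, which contradicts $\Pr[N_{q'}=0]>0$.

Next, let $q_j\to q$ monotonically. By what we just proved, $F_{q_j}$ converges
pointwise to a function $F$ with $0\le F\le F_1$, so $F$ tends to $0$. Passing
to the limit in \eqref{harmonic} gives $L_qF=0$, and $F=F_q$ off the interior.
Lemma \ref{principle}, applied to $\pm(F-F_q)$, shows that $F=F_q$.

The claims about $\U$ follow from \eqref{series}, since the weights are
non-negative and summable and $w_1>0$.
\end{proof}

We can now prove the theorem of \cite{DEL}. The function denoted there by
$\U(n_e,n_s,q)$ equals $(C/\mu)\,\U(q)$.

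\begin{thm}\label{main}
Under \eqref{assume} and the conventions of Section \ref{model}, there is
exactly one equilibrium. It is the $(n_e,n_s,q_e)$-PES with
\[
q_e=\begin{cases}
0 & \text{if } \U(0)\le0,\\
q_e^* & \text{if } \U(1)<0<\U(0),\\
1 & \text{if } \U(1)\ge0,
\end{cases}
\]
where, in the middle case, $q_e^*$ is the unique zero of $\U$ in $(0,1)$. When
$r=-\infty$, we set $\U(q)=-\infty$ if the queue is unstable under $q$.
\end{thm}

\begin{proof}
By Section \ref{model}, only the joining decision of a blind customer is left.
She compares $\U(q)$ with $0$. Thus $q=0$ is an equilibrium if and only if
$\U(0)\le0$, $q=1$ if and only if $\U(1)\ge0$, and $q\in(0,1)$ if and only if
$\U(q)=0$. By Proposition \ref{tails} (Proposition \ref{infinite} if
$r=-\infty$) and the intermediate value theorem, exactly one $q$ qualifies,
namely the stated one.
\end{proof}

\section{Summary and conclusions}\label{summary}

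We derived the equilibrium theorem for the queue with alternating information
from the payoff identity \eqref{min} and the averaging property
\eqref{harmonic}. The explicit formulas and algorithms of \cite{DEL} remain
useful for computing $q_e$, but its existence, uniqueness and characterization
do not depend on them. The proof of \eqref{min} does not use the distribution
of the period lengths, so the identity may also help with the periods of
constant length proposed in \cite{DEL}. Our comparison of tail probabilities
does use exponential periods.

\appendix

\section{Forbidden reneging}\label{forbidden}

Let $r=-\infty$, so that $a=n_s=\infty$ and $w_n=1$. We use the mean drift
criterion \cite[Section 3.1]{Neuts}. It applies to an irreducible
quasi-birth-death process that is homogeneous above some level, with a finite
irreducible phase process there. Such a process is positive recurrent if and
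only if its mean upward rate, under the stationary law of the phase, is smaller
than its mean downward rate. Here the condition reads
\[
q<\bar q:=\frac{\mu(\zeta+\theta)}{\lambda\zeta}.
\]
(For $q=0$, the chain is eventually confined to $N\le n_e$.) For these $q$,
equations \eqref{series} and \eqref{harmonic} remain valid. Since $q$ enters
only through the rate $\lambda q$, we may allow $q>1$.

\begin{prop}\label{infinite}
If $r=-\infty$, then $\U$ is finite, continuous and strictly decreasing on
$[0,\bar q)$, and $\U(q)\to-\infty$ as $q\uparrow\bar q$.
\end{prop}

\begin{proof}
For $0<q<\bar q$, define $z,c\in(0,1)$ by
\[
\lambda q=\mu z\Big(1+\frac{\theta}{\zeta+\mu(1-z)}\Big),\qquad
c=\frac{\zeta}{\zeta+\mu(1-z)} .
\]
The right side of the first equation increases from $0$ to $\lambda\bar q$ on
$[0,1]$, so $z$ is well defined and $z\uparrow1$ as $q\uparrow\bar q$. Let
$Z(n,0)=z^n$ and $Z(n,1)=cz^n$. Substitution gives $L_qZ(n,0)=0$ and
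$L_qZ(n,1)=\lambda_q(n,1)\,cz^{n-1}(1-z)$, which is non-negative and vanishes
for $n>n_e$. Lemma \ref{principle} applies to $F_q-Z$. It also applies to
$c^{-1}z^{-n_e}Z-F_q$, which is non-negative for $n\le n_e$. Hence
\[
z^n\le F_q(n,0)\le c^{-1}z^{n-n_e}.
\]
By the lower bound, $\U(q)\to-\infty$ as $q\uparrow\bar q$. On any interval
$[0,\hat q]$ with $0<\hat q<\bar q$, the proof of Proposition \ref{tails}
applies with $F_{\hat q}$ in place of $F_1$. The series \eqref{series} is then
dominated by $\sum_nF_{\hat q}(n,0)$, which is finite by the upper bound.
\end{proof}

\section{Reneging during unobservable periods}\label{patience}

Let $r$ be finite, and allow blind customers to renege at any time. The
behavior of informed customers is still that of Section \ref{model}. A blind
customer observes only how long she has waited, so her strategy is a possibly
random \emph{patience} $T\in[0,\infty]$, where $T=0$ means balking. A PES is a
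strategy with $T\in\{0,\infty\}$.

\begin{prop}\label{blind}
\textup{(i)} Against the $(n_e,n_s,q)$-PES, no patience yields more than
$\max\{\U(q),0\}$. \textup{(ii)} Every equilibrium is a PES.
\end{prop}

\subsection{Preliminaries}

Let the population use $T$, and put $q=\Pr[T=\infty]$. An unobservable period
starts with $J\le n_s$ informed customers, who never renege. The successive
values of $J$ form a finite Markov chain in which $0$ is always accessible, and
we give $J$ its stationary law. In steady state, a tagged blind customer
arrives an independent $\mathrm{Exp}(\theta)$ time after the start of the
period. Let $X_t$ be her position $t$ time units later if she stays and the
period has not ended, with $X_t=0$ once she is served. Let $M_t$ be the number
of completions in these $t$ time units, and let $H(t)$ be her expected net
benefit with patience $t\in(0,\infty]$.

Removing other customers cannot hurt her. Indeed, with the same completions,
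the set of customers present remains a subset of the original one. Her position
is then never larger, and neither is her cost in \eqref{account}.

Put $\phi(k)=a-E[\min\{k,a+K\}]$ for $k\ge1$, and $\phi(k)=0$ for $k\le0$. This
function is bounded, and $\phi(k)\ge0$ for $k\le n_s$. By Theorem
\ref{benefit}, $\phi(k)$ is her gain from waiting instead of reneging in
position $k$, provided that no blind customer ahead reneges. Therefore
\begin{equation}\label{gain}
H(\infty)-H(t)\ge e^{-\theta t}E[\phi(X_t)],
\end{equation}
with equality under that proviso.

A bar will refer to the \emph{patient version} of the period, which has the
same $J$ but from which all arrivals of finite patience are deleted. Finally,
for a sequence $d$, put
\[
(\ell d)_k=\lambda q(d_{k-1}-d_k)+\mu(d_{k+1}-d_k)-\theta d_k .
\]
Since $\ell d>0$ at a negative minimum, the minimum principle takes the form
\begin{equation}\label{one}
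d_j\ge0,\quad \liminf_k d_k\ge0,\quad (\ell d)_k\le0\ \text{ for } k>j
\quad\Longrightarrow\quad d_k\ge0\ \text{ for } k\ge j .
\end{equation}

\subsection{Proof of Proposition \ref{blind}(i)}

In the patient version, the number $\bar N$ that the tagged customer finds is
the state, at an $\mathrm{Exp}(\theta)$ time, of an M/M/1 queue with arrival
rate $\lambda q$ started from $J$. By the forward equations, its law $\pi$
satisfies $(\ell\pi)_n=-\theta\Pr[J=n]$ for $n\ge1$. Let
$\Phi_m=E[\phi(\bar N+1-m)]$ for $m\ge0$. Multiplying by $\phi(n+1-m)$ and
summing over $n$, we get
\[
(\ell\Phi)_m=-\theta E[\phi(J+1-m)]\le0,\qquad m\ge1,
\]
because $J+1-m\le n_s$. Also $\Phi_m\to0$. Applying \eqref{one} to
$\Phi-\min\{\Phi_0,0\}$ gives
\begin{equation}\label{Phi}
\Phi_m\ge\min\{\Phi_0,0\},\qquad m\ge0 .
\end{equation}
Now $E[\phi(\bar X_t)]=E[\Phi_{M_t}]$ and $\bar H(\infty)=b-a+\Phi_0$. The
equality case of \eqref{gain} yields
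\begin{equation}\label{best}
\bar H(t)\le b-a+\max\{\Phi_0,0\}\le\max\{\bar H(\infty),0\}.
\end{equation}
Under a PES, we have $\bar H=H$ and $H(\infty)=\U(q)$. \qed

\subsection{Proof of Proposition \ref{blind}(ii)}

Suppose that $T$ is an equilibrium with $\Pr[0<T<\infty]>0$, and let $S$ be the
part of its support in $(0,\infty)$. Since $H$ is continuous there, every
$t\in S$ is optimal. By \eqref{gain},
\begin{equation}\label{optimal}
H(t)\ge0\quad\text{and}\quad E[\phi(X_t)]\le0\qquad\text{for }t\in S .
\end{equation}
Moreover, $\bar H(t)>H(t)$. Indeed, with positive probability the tagged
customer finds a single customer, of finite patience, who is served while she
waits and before the period ends. Deleting him strictly lowers her cost. Thus
$\bar H(t)>0$ on $S$, and \eqref{best} forces $\Phi_0>0$. By \eqref{Phi},
\begin{equation}\label{positive}
E[\phi(\bar X_t)]\ge e^{-\mu t}\Phi_0>0\qquad\text{for all }t\ge0 .
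\end{equation}
We will contradict \eqref{optimal} by comparing $X_t$ with the patient version.

Fix $t$, start the clock at the beginning of the period, and prolong the period
indefinitely. Let $Y(u)$ be the value of $X_t$ when the tagged customer arrives
at time $u$. Then $(Y(u)-1)^+$ counts the other customers who came by time $u$
and are present at time $u+t$. As $u$ grows, this count increases, by one,
exactly when a customer with patience above $t$ arrives at time $u$ and
$Y(u-)\ge1$. If positive, it decreases by one at a completion at time $u+t$.
Its remaining jumps are due to reneging and are downward. Also, $Y(u-)$ depends
only on $J$, the arrivals before $u$ with their patiences, and the completions
before $u+t$. With $\delta_t=\Pr[t<T<\infty]$, it follows that for $k\ge2$,
\[
d\Pr[Y(u)\ge k]\le
\big(\lambda(q+\delta_t)\Pr[Y(u)=k-1]-\mu\Pr[Y(u)=k]\big)\,du .
\]
In the patient version this holds with equality and without $\delta_t$. Put
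$G_k=\Pr[X_t\ge k]$ and $s_k=\Pr[Y(0)\ge k]=\Pr[J+1-M_t\ge k]$ for $k\ge1$.
Integrating against $\theta e^{-\theta u}$, we obtain
\begin{equation}\label{flow}
(\ell G)_k\ge-\theta s_k-\lambda\delta_tG_1,\qquad
(\ell\bar G)_k=-\theta s_k,\qquad k\ge2 .
\end{equation}
Note that $G_1\ge\bar G_1\ge\theta s_1/(\mu+\theta)>0$, since with probability
$\theta/(\mu+\theta)$ no completion precedes the tagged arrival. Let $g=G/G_1$.
Then
\begin{equation}\label{tailsum}
E[\phi(X_t)]/G_1=\phi(1)-\sum_{k\ge2}w_{k-1}\,g_k ,
\end{equation}
and the same identity holds with bars. We distinguish two cases.

\medskip
\noindent\emph{Case I: $S$ is bounded.} Take $t=\max S$, so that $\delta_t=0$.
By \eqref{flow} and $G_1\ge\bar G_1$, we have $(\ell(\bar g-g))_k\le0$ for
$k\ge2$, while $\bar g_1=g_1=1$. Hence $g\le\bar g$ by \eqref{one}. Now
\eqref{tailsum} and \eqref{positive} give $E[\phi(X_t)]>0$, contrary to
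\eqref{optimal}.

\medskip
\noindent\emph{Case II: $S$ is unbounded.} Since $J\le n_s$ and
$\Pr[M_t=j-1]=\frac{j}{\mu t}\Pr[M_t=j]$, we have $s_2\le n_ss_1/(\mu t)$.
Therefore $\varepsilon_t=s_2/G_1+\lambda\delta_t/\theta$ tends to $0$ as
$t\to\infty$. By \eqref{flow}, $(\ell g)_k\ge-\theta\varepsilon_t$ for $k\ge2$.
By \eqref{flow} at $t=0$, the sequence $h_k=\Pr[\bar X_0\ge k]$ satisfies
$(\ell h)_k\le0$ for $k\ge2$, and $h_1=1$. Hence $g\le h+\varepsilon_t$ by
\eqref{one}, and \eqref{tailsum} gives
\[
E[\phi(X_t)]/G_1\ge\Phi_0-\varepsilon_t\sum_{n\ge1}w_n>0
\]
for all large $t\in S$. This again contradicts \eqref{optimal}. \qed

\end{document}
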